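\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\veps}{\varepsilon}

\title[Critical Particle Numbers in Discrete Tomography]{Critical Particle Numbers in Discrete Tomography: the Exact Order for Uniqueness and a Sharp Threshold for Stable Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of $k$ randomly placed particles from $\ell\ge3$ projections of a $D$-dimensional grid of resolution $d$, using only nonnegativity. For planar set-ups with any number of cameras, and for four cameras in 3D, we prove that uniqueness is lost at $k\asymp d^{D-\ell/(\ell-1)}$. No perturbation of the projection matrix changes this order. For the unperturbed planar set-ups we prove a sharp threshold for stable recovery and characterize its constant by a branching process. Below the threshold the solution is unique and noise is amplified by a bounded factor. Above it the amplification diverges. For three cameras and a hexagon, the recovery guarantees $0.86\sqrt d$ (unperturbed) and $1.55\sqrt d$ (perturbed) of Petra, Schn\"orr and Schr\"oder both improve to $2\sqrt d$.
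\end{abstract}

\maketitle

\section{Introduction}

In tomographic particle image velocimetry \cite{Els}, a few cameras record tracer particles in a fluid, and the particles have to be located from these images. Dense seeding resolves the flow better, but it creates ghosts: empty cells that look occupied from every direction. After discretization with $d$ cells per unit length in dimension $D$, the problem is a strongly underdetermined system
\begin{equation}\label{eq:sys}
Ax=b,\qquad x\ge0,\qquad b=Ax^*,
\end{equation}
where $x^*\ge0$ is supported on $k$ cells drawn independently and uniformly. Each column of the binary matrix $A$ has one nonzero entry for each of the $\ell$ cameras.

How large may $k$ be before $x^*$ ceases to be the only solution, or before small errors in $b$ cause large errors in $x$? Petra, Schn\"orr and Schr\"oder \cite{PSS} gave sufficient conditions for uniqueness and observed a transition numerically. We prove bounds in both directions. Let
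\begin{equation}\label{eq:scale}
k=(\kappa+o(1))\,d^{\,D-\ell/(\ell-1)},\qquad d\to\infty,
\end{equation}
with fixed $\kappa>0$. The following statements hold with probability tending to one.
\begin{enumerate}[(i)]
\item In 2D with $\ell\ge3$ cameras, and in 3D with four cameras, $x^*$ is unique for $\kappa<\kappa_-$ and not unique for $\kappa>\kappa_+$, where $0<\kappa_-\le\kappa_+<\infty$ depend only on the geometry. The same constants serve for every choice of the positive entries of the matrix (Theorems \ref{thm:fail}, \ref{thm:2D} and \ref{thm:3D}).
\item In 2D there is a single constant $\kappa_*\in[\kappa_-,\kappa_+]$ such that \eqref{eq:sys} is uniquely solvable with bounded noise amplification for $\kappa<\kappa_*$, while the amplification diverges for $\kappa>\kappa_*$ (Theorem \ref{thm:sharp}).
\item The constant $\kappa_-$ is explicit. It exceeds both the unperturbed and the perturbed guarantee of \cite{PSS}, in both geometries analyzed there (Section \ref{sec:num}).
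\end{enumerate}
We do not prove that exact uniqueness fails immediately above $\kappa_*$. For noiseless data the transition is located up to a constant factor.

\subsection{Related Work}
The guarantees of \cite[Sec.~3.4]{PSS}, like those of \cite{PS}, compare the expected numbers of rows and columns that survive the removal of empty rays. They come with no converse and no noise bound. Later work in this line treats cosparse and box-constrained images \cite{DPSS,KP}.

The closest rigorous results concern random incidence structures. Zhang and Pfister \cite{ZP} showed that the first verification decoder of Luby and Mitzenmacher \cite{LM}, on random regular matrices with column weight $\ell$ and row weight $d$, works up to a density of order $d^{-\ell/(\ell-1)}$. This is the exponent in \eqref{eq:scale}. Their converse concerns that decoder, not uniqueness. Villani and Yang \cite{VY} analyze a perfect matching planted among independent random hyperedges, by peeling and by counting integral solutions. Their model is an analogue of our reduced system with independent ghosts. In tomography the ghosts are determined by the particles, and the incidences obey linear relations.

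We borrow several ideas. The recursion in Section \ref{sec:tail} is a form of density evolution \cite{LM,ZP}. The converse is inspired by random sampling in geometry \cite{CS} and by the fingerprints of the container method \cite{BMS,ST}. The passage from expansion to an $\ell_1$ estimate is due to Berinde et al.\ \cite{BGIKS}. Gamarnik \cite{Gam} used local weak limits \cite{AL} to obtain a threshold for approximate feasibility of random linear programs.

\subsection{Notation}
For a set $W$ of cells, $\calN(W)$ is the set of rays meeting $W$. Connectedness refers to the bipartite incidence graph of cells and rays. The vector $z_W$ agrees with $z$ on $W$ and vanishes elsewhere. We write w.h.p.\ for ``with probability tending to one as $d\to\infty$''. The letter $K$ denotes constants that depend on the geometry and on $\kappa$, and $K_0$ denotes constants that depend on the geometry alone. Both may change from line to line.

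\section{Reduced Systems of Tomographic Projection Matrices}

\subsection{Preliminaries}
Let $D\ge2$ and $\ell\ge3$. A \emph{geometry} consists of a convex polytope $\Omega\subset\R^D$ of volume $|\Omega|>0$ and pairwise non-parallel primitive vectors $v_1,\dots,v_\ell\in\Z^D$. The set of cells is $C=d\Omega\cap\Z^D$. The ray of direction $i$ through $c$ is $r_i(c)=C\cap(c+\Z v_i)$, and $R_i$ is the set of rays of direction $i$. Two cells share at most one ray. The matrix $A$ is the ray-cell incidence matrix. A \emph{weighting} $\tilde A$ has an arbitrary entry $a_i(c)>0$ in position $(r_i(c),c)$ and zeros elsewhere. This includes $A$ and the perturbations of \cite{PSS}.

Let $S$ be the support of $x^*$. Its elements are called \emph{particles}, and a ray is \emph{lit} if it contains one. The \emph{reduced system} consists of the lit rays and the set $C_b$ of cells all of whose rays are lit. The cells of $C_b\setminus S$ are the \emph{ghosts}. The \emph{noise amplification} is
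\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{x\ge0,\;x\ne x^*}\frac{\|x-x^*\|_1}{\|Ax-Ax^*\|_1}
=\sup\Big\{\frac{\|z\|_1}{\|Az\|_1}\colon z\ne0,\ z\ge0\text{ on }C\setminus S\Big\}.
\end{equation}
It is finite if and only if $x^*$ is the unique solution of \eqref{eq:sys}.

Both $\Gamma$ and non-uniqueness depend only on $S$, and both are increasing in $S$. The support of $k$ independent cells lies w.h.p.\ between two random sets that contain each cell independently with probability $(1\pm\veps)k/|C|$. All our theorems involve strict inequalities for $\kappa$. We may therefore assume from now on that \emph{each cell is a particle independently with probability $p=k/|C|$}. We put
\begin{equation}\label{eq:q}
q=d^{-1/(\ell-1)},\qquad\text{so that}\qquad dq^{\ell-1}=1,\quad p=(\kappa/|\Omega|+o(1))\,q^\ell .
\end{equation}

\begin{lemma}\label{lem:lit}
Let $r_1,\dots,r_n$ be distinct rays.
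\begin{enumerate}[(a)]
\item They are all lit with probability at most $(Knq)^n$.
\item If $n$ is fixed and no $\ell$ of them have a common cell, this probability is $\prod_i p|r_i|+o(q^n)$, uniformly in the rays.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose a particle on each ray and group the rays by their particle. There are at most $n^n$ groupings. A group of one ray contributes a factor $Kdp\le Kq$. A group of $j$ rays, $2\le j\le\ell$, determines its cell and contributes $p\le Kq^j$.

(b) A particle at an intersection now contributes $O(q^\ell)$ and serves at most $\ell-1$ rays. Hence the intersections can be deleted at a cost of $O(q^{n+1})$. The remaining parts of the rays are disjoint, so they are lit independently.
\end{proof}

\subsection{A Tail Bound}\label{sec:tail}

\begin{definition}
A \emph{stopping set} is a nonempty disjoint union $W=W_-\cup W_+$ of cells with $W_-\subset S$ and $\calN(W_-)=\calN(W_+)$.
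\end{definition}
If $x\ge0$, $x\ne x^*$ and $\tilde Ax=\tilde Ax^*$, then the negative and positive entries of $x-x^*$ form a stopping set. So in the absence of stopping sets, $x^*$ is unique for all weightings at once. Stopping sets lie in $C_b$, and their components are stopping sets.

For $\xi\in\Omega$ let $L_i(\xi)$ be the length of the interval $I_i(\xi)=\{t\colon\xi+tv_i\in\Omega\}$, and set
\begin{equation}\label{eq:g}
g_i(\xi)=|\Omega|^{1-\ell}\int_{I_i(\xi)}\prod_{j\ne i}L_j(\xi+tv_i)\,dt .
\end{equation}
These functions are continuous on $\Omega$. Let $\hat g$ be the supremum, over all $i$ and all chords of $\Omega$ of direction $i$, of the mean of $\frac1{\ell-1}\sum_{j\ne i}g_j$ on the chord. We define
\begin{equation}\label{eq:kminus}
\kappa_-=(\tau_\ell/\hat g)^{1/(\ell-1)},\qquad \tau_\ell=\min_{t>0}\;t\,(1-e^{-t})^{-(\ell-1)^2}.
\end{equation}

Every ray has the empty \emph{$0$-witness}. An \emph{$(h+1)$-witness} for a ray $r$ consists of a cell $c\in r$, a particle on each of the $\ell-1$ other rays of $c$, and an $h$-witness for each of the $\ell-1$ other rays of each of these particles. All particles chosen in the whole construction must be distinct. Let $\sigma_h(r)$ be the probability that $r$ has an $h$-witness.

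\begin{lemma}\label{lem:tail}
If $\kappa<\kappa_-$, then $\sigma_h(r)\le K\exp(-4^h/K)$ for all $h$, all $r$ and all large $d$.
\end{lemma}
\begin{proof}
Let $s_h$ be the maximum, over $j$ and $r\in R_j$, of the mean of $\prod_{i\ne j}\sigma_h(r_i(c))$ over $c\in r$. Fix $r\in R_i$, and let $E_c$ be the event that $r$ has an $(h+1)$-witness starting with $c$. By the van den Berg--Kesten inequality \cite{BK}, the probability that increasing events occur on disjoint sets of particles is at most the product of their probabilities. Summing over the first $\ell-1$ particles gives
\[
\Pr(E_c)\le s_h^{\ell-1}\prod_{j\ne i}p|r_j(c)|=O(1/d).
\]
The complements of the $E_c$ are decreasing events, hence positively correlated \cite{Har}. Since $|r_j(c)|=dL_j(c/d)+O(1)$, we obtain, uniformly in $c$ and $h$,
\begin{equation}\label{eq:DE}
\sigma_{h+1}(r_i(c))\le1-\exp\big(-(\kappa^{\ell-1}g_i(c/d)+o(1))\,s_h^{\ell-1}\big).
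\end{equation}

Let $\varphi$ be the least concave majorant of $(1-e^{-t})^{\ell-1}$ on $[0,\infty)$. It is linear up to some point and equals that function afterwards. Hence $\varphi(t)^{\ell-1}\le t/\tau_\ell$ for all $t$. Fix $\tau$ with $\kappa^{\ell-1}\hat g<\tau<\tau_\ell$. By \eqref{eq:DE}, log-concavity of $1-e^{-t}$ and Jensen's inequality, $s_{h+1}\le\varphi(\tau s_h^{\ell-1})$. Thus $s_{h+1}^{\ell-1}\le(\tau/\tau_\ell)s_h^{\ell-1}$, and $s_h$ falls below any constant in a bounded number of steps. From there on we use $s_{h+1}\le Ks_h^4$ and $\sigma_{h+1}\le Ks_h$, which also follow from \eqref{eq:DE}.
\end{proof}

\begin{proposition}\label{prop:small}
If $\kappa<\kappa_-$, then w.h.p.\ every connected stopping set has at most $\sqrt{\log d}$ cells.
\end{proposition}
\begin{proof}
Let $h=\lceil2\log\log d\rceil$. By Lemma \ref{lem:tail}, w.h.p.\ no ray has an $h$-witness.

Consider sequences $c_1,\dots,c_w$ of distinct cells with $w\le\sqrt{\log d}$. Let $j_t$ be the number of rays of $c_t$ that contain an earlier cell, and assume $j_t\ge1$ for $t\ge2$. The \emph{defect} of the sequence is $\Delta=\sum_{t\colon j_t\ge2}(\ell-j_t)$. A cell with $j_t=1$ has at most $Kwd$ positions and brings $\ell-1$ new rays. A cell with $j_t\ge2$ has at most $(\ell w)^2$ positions. By Lemma \ref{lem:lit}(a) and \eqref{eq:q}, the expected number of such sequences in $C_b$ with $\Delta\ge D\ell$ is at most $d^{D+o(1)}q^{D\ell}=o(1)$. Assume that there is none, and that there is no $h$-witness.

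Let $W$ be a connected stopping set. We grow a sequence in $W$ from an arbitrary cell. For $c\in W$ outside the sequence, let $j(c)$ count the rays of $c$ that meet the sequence. If $2\le j(c)<\ell$ for some $c$, we append $c$, and the defect grows.

Suppose that there is no such cell, but $j(c)=1$ for some $c$. Follow the recursive definition of an $h$-witness inside $W$, choosing cells alternately in $W_+$ and $W_-$. If $c\in W_+$, start with $c$ as the cell on its old ray. If $c\in W_-$, start with a new ray of $c$. The result is not a witness, so some particle is chosen twice. Hence two different non-backtracking walks leave $c$ through new rays and end in the same cell, each after at most $2h$ cells.

Append $c$ and then the cells of these walks in order, omitting repetitions, until some cell of $W$ has $j=2$. This must happen. Indeed, each step raises any value of $j$ by at most one, so otherwise a cell on a new ray would always have $j\le1$. Every appended cell would then have $j=1$, and these cells and their rays would form a tree, which cannot contain the two walks. We now append the cell with $j=2$, and again the defect grows.

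The process therefore stops after fewer than $D\ell$ rounds, with $O(h)$ cells. At that time every remaining cell has $j\in\{0,\ell\}$. As $W$ is connected, all its rays meet the sequence. So $W$ has $O(h)$ rays and $O(h^2)$ cells.
\end{proof}

\subsection{Guaranteed Non-Uniqueness}

A unique solution has a dual certificate. We will use it to construct a set of cells that is small and yet contains most particles. The set is described by far fewer than $k$ real parameters, which is impossible for randomly placed particles.

For $0\le j\le\ell$, let $P_j$ be the set of cells whose rays of directions $j+1,\dots,\ell$ are lit. Thus $P_0=C_b$ and $P_\ell=C$. For $j\ge1$ and $r\in R_j$ put
\[
n_r=|P_j\cap r|,\qquad \bar n_j=d\omega^{\ell-j},\qquad\omega=pd .
\]
Then $\bar n_1\to(\kappa/|\Omega|)^{\ell-1}$, and $\bar n_j\to\infty$ for $j\ge2$.

\begin{lemma}\label{lem:nr}
Let $\kappa>|\Omega|$. Then $\EE[n_r^2]\le K_0\bar n_j^2$ for large $d$, and w.h.p.\ $\sum_{r\in R_j}n_r^2\le K_0d^{D-1}\bar n_j^2$.
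\end{lemma}
\begin{proof}
The case $j=\ell$ is trivial. Otherwise, distinct cells of $r$ need disjoint sets of $\ell-j$ lit rays, and at most $\ell-1$ directions occur. Lemma \ref{lem:lit}(b) gives the first claim and $\EE[n_r^4]=O(\bar n_j^4)$.

For $r\ne r'$, expand the covariance of $n_r^2$ and $n_{r'}^2$ over quadruples of cells. Link two distinct cells if they need a common ray. Quadruples without links contribute $o(\bar n_j^4)$ by Lemma \ref{lem:lit}(b). A linked cluster of two or more cells has $O(d)$ positions and needs at least $2(\ell-j)-1$ rays, so it contributes a factor $O(\bar n_j^2/(d\omega))=o(\bar n_j^2)$. The covariance is thus at most $o(\bar n_j^4)$, and Chebyshev's inequality applies.
\end{proof}

\begin{theorem}\label{thm:fail}
For every geometry there is $\kappa_+<\infty$ with the following property. If $\kappa>\kappa_+$ and the weighting $\tilde A$ is chosen independently of the particles, then w.h.p.\ $\{x\ge0\colon\tilde Ax=\tilde Ax^*\}$ is not a singleton.
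\end{theorem}
\begin{proof}
We may fix $\tilde A$. Let $\calU$ be the event that $x^*$ is unique and that the sums in Lemma \ref{lem:nr} obey their bounds. It depends only on $S$. Suppose that $\Pr(\calU)$ stays bounded away from zero along a subsequence. On $\calU$, Farkas' lemma provides a vector $u=u(S)$, indexed by rays, with
\begin{equation}\label{eq:cert}
\sum_ia_i(c)u_{r_i(c)}=0\quad(c\in S),\qquad \sum_ia_i(c)u_{r_i(c)}\ge1\quad(c\notin S).
\end{equation}

\emph{Step 1: sampling.} We will choose a large integer $\Lambda$ and then a small $\alpha>0$, both depending only on the geometry. Put $N=\Lambda^{2\ell}$ and $\theta_j=\Lambda^{\ell-j+1}/\bar n_j$. Take $\kappa_+>|\Omega|$ so large that $\theta_j\le\alpha^{\ell-j}$ for all $j$ when $\kappa>\kappa_+$ and $d$ is large.

Independently for $j=1,\dots,\ell$, put each particle into a set $O_j$ with probability $\alpha$, and flag each cell with probability $\theta_j/\alpha^{\ell-j}$. Let $O=\bigcup_jO_j$. A cell is \emph{sampled in round $j$} if it is flagged in that round and each of its rays of direction $>j$ meets $O_j$. For $r\in R_j$, let $Q(r)$ be the set of such cells on $r$ if there are at most $N$ of them, and let $Q(r)=\emptyset$ otherwise.

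Call $c\in P_j$ \emph{regular} if $c\notin S$ and each of its rays of direction $>j$ contains exactly one particle. Given $S$, a regular cell is sampled with probability $\theta_j$. Unconditionally, a given cell is irregular and sampled with probability at most $p+O(\theta_j\omega^{\ell-j+1})=O(\omega/d)$. Hence a given ray of $R_j$ contains an irregular sampled cell with probability $o(1)$. The same is true conditionally on a given cell of the ray belonging to $S\setminus O$, since that cell is then sampled with probability $O(1/d)$.

\emph{Step 2: replacing $u$, one direction at a time.} Let $M=\|u\|_\infty$. For $j=1,\dots,\ell$ and $r\in R_j$ define
\begin{equation}\label{eq:uhat}
\begin{gathered}
\phi_j(c)=\frac1{a_j(c)}\Big(1-\sum_{i<j}a_i(c)\hat u_{r_i(c)}-\sum_{i>j}a_i(c)u_{r_i(c)}\Big),\\
\hat u_r=\max\big(\{-M\}\cup\{\phi_j(c)\colon c\in Q(r)\}\big).
\end{gathered}
\end{equation}
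For $0\le j\le\ell$ let
\[
B_j=\Big\{c\in P_j\colon\sum_{i\le j}a_i(c)\hat u_{r_i(c)}+\sum_{i>j}a_i(c)u_{r_i(c)}<1\Big\}.
\]
Then $B_0=S$. We claim that for $j\ge1$,
\begin{equation}\label{eq:Bj}
\EE\big[\,|B_j|\;\big|\;\calU\big]\le K_0d^{D-1}/\theta_j .
\end{equation}

Condition on $S$ and the earlier rounds, and list $P_j\cap r$ by decreasing $\phi_j$. If at most $N$ cells of $r$ are sampled, only the cells before the first sampled one can lie in $B_j$. Assign to each listed cell one particle on each of its rays of direction $>j$. A particle is assigned to at most $\ell-1$ cells of $r$. So among any $t$ listed cells, at least $t/\ell^2$ have disjoint sets of assigned particles, and the probability that none of the $t$ cells is sampled is at most $(1-\theta_j)^{\lceil t/\ell^2\rceil}$. The expected length of the initial unsampled part of the list is thus at most $\ell^2/\theta_j$.

More than $N$ regular cells of $r$ are sampled with probability at most $\theta_jn_r/N$. On $\calU$, such rays contribute at most $\sum_r\theta_jn_r^2/N\le K_0d^{D-1}/\theta_j$. Rays with an irregular sampled cell contribute $o(d^{D-1}\bar n_j)$, by Step 1, Lemma \ref{lem:nr} and the Cauchy--Schwarz inequality. This proves \eqref{eq:Bj}.

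\emph{Step 3: $B_\ell$ contains most particles.} Let $f_j$ be the number of particles outside $O$ whose ray $r\in R_j$ has $\hat u_r>u_r$. Such a ray contains a sampled cell $c$ with $\phi_j(c)>u_r$. As $r$ is lit, $c\in B_{j-1}$. Particles that share a ray, and particles whose ray contains an irregular sampled cell, number $o(k)$ in expectation. The set $B_0$ contains no regular cell, so $\EE[f_1\mid\calU]=o(k)$. For $j\ge2$ we use \eqref{eq:Bj} and $\theta_j/\theta_{j-1}=\omega/\Lambda$ to get
\[
\EE[f_j\mid\calU]\le\theta_j\,\EE\big[\,|B_{j-1}|\;\big|\;\calU\big]+o(k)\le K_0k/\Lambda .
\]
Also $\EE[\,|B_\ell|\mid\calU]\le K_0|C|/\Lambda$. Choose $\Lambda$ so that, with conditional probability at least $1/2$, we have $|B_\ell|\le|C|/4$ and $\sum_jf_j\le k/8$. By \eqref{eq:cert}, a particle with $\hat u\le u$ on all its rays lies in $B_\ell$. For small $\alpha$, w.h.p.\ $|O|\le2\ell\alpha k$ and $m:=|S\setminus O|\in[k/2,2k]$. So with probability bounded away from zero,
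\begin{equation}\label{eq:disc}
|B_\ell|\le\tfrac14|C|\qquad\text{and}\qquad|B_\ell\cap(S\setminus O)|\ge\tfrac34m .
\end{equation}

\emph{Step 4: few parameters.} Condition on the sets $O_j$, the flags and $m$. This fixes all $Q(r)$, and $S\setminus O$ is a uniform $m$-subset of $C\setminus O$. It can be coupled with $m$ independent uniform cells of $C\setminus O$ so that w.h.p.\ the two differ in $o(m)$ elements.

By \eqref{eq:uhat}, the set $B_\ell$ is a function of $M$ and $(u_r)_{r\in\calN(O)}$, that is, of at most $n=\lceil3\ell^2\alpha k\rceil$ real parameters. Let $\mathcal B$ be the family of all sets obtained as these parameters vary. The recursion has depth $\ell$, and each maximum has at most $N+1$ terms. Hence membership of a given cell is decided by the signs of $N'$ affine functions of the parameters, where $N'$ depends only on $N$ and $\ell$. Counting the faces of a hyperplane arrangement, $\mathcal B$ has at most $\Pi=(4eN'k/n)^n$ traces on any $m$ cells. Choose $\alpha$ so small that $\Pi\le e^{k/1000}$.

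The Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{DGL} states that, for $m$ independent samples, the frequency of some member of $\mathcal B$ deviates from its probability by more than $t$ with probability at most $8\Pi e^{-mt^2/32}$. For $t=1/3$ this is $o(1)$, which contradicts \eqref{eq:disc}.
\end{proof}

\section{3 or More Cameras in 2D}

Throughout this section $D=2$, so that $k\asymp dq$. This covers the hexagon with three cameras and the squares with three to eight cameras considered in \cite{PSS}.

\subsection{Expansion of Reduced Systems}
The full matrix $A$ is a poor expander, because it has null vectors of bounded support. The reduced system behaves much better. Put
\[
\chi(W)=(\ell-1)|W|-|\calN(W)| .
\]
Adding a cell with $j$ rays in $\calN(W)$ changes $\chi$ by $j-1$.

\begin{proposition}\label{prop:exp}
For every $\kappa$ there is $\eta>0$ such that w.h.p.\ $\chi(W)\le|W|/4$ for all $W\subset C_b$ with $|W|\le\eta k$.
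\end{proposition}
\begin{proof}
Write $w=|W|$ and $n=|\calN(W)|$. The \emph{pattern} of $W$ is its incidence graph, with rays labelled by direction. Call $W$ \emph{thin} if it can be ordered so that each cell has $j\le2$ rays containing earlier cells. Such a cell has at most $(Kd)^{2-j}$ positions. So a thin pattern has at most $K^wd^{w-\chi}$ placements, and by \eqref{eq:q},
\begin{equation}\label{eq:thin}
d^{w-\chi}q^n=(dq)^{-\chi}.
\end{equation}
A set that is not thin has a nonempty subset $W'$ in which every cell shares at least three rays with other cells of $W'$. Then $\chi(W')\ge|W'|/2$. Put $\beta=1/(4\ell+4)$ and $w_0=\ell/\beta$.

\emph{Bounded sets.} We show that w.h.p.\ no $W\subset C_b$ with $w\le w_0$ has $\chi(W)>0$. Consider a minimal such set. Thin sets are excluded by \eqref{eq:thin} and Lemma \ref{lem:lit}(a). Otherwise $W'=W$. Let $\sigma\ge3$ be the least number of shared rays of a cell. Then $w\ge\sigma+1$ and $\chi\ge w(\sigma/2-1)$, while minimality gives $\chi\le\sigma-1$. This forces $\sigma=3$ and $w=4$, with the six pairs of cells joined by six different rays. For $\ell=3$ all three pairs of opposite rays would be parallel, which is impossible. For $\ell\ge4$ the pattern fixes $W$ up to translation and dilation, so the expected number is $O(d^3q^{4\ell-6})=O(q^{\ell-3})=o(1)$.

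\emph{Larger sets.} Call $W$ \emph{closed} if each ray of $\calN(W)$ contains a particle of $W$. The set $C_b$ is closed. By adding one particle per ray, any subset of a closed set can be made closed within that set. This multiplies its size by at most $\ell+1$ and does not decrease $\chi$. So if the proposition fails, there is a minimal closed set $W$ with $\chi(W)>\beta w$, and $w\le(\ell+1)\eta k$. It is connected, and we may assume $w>w_0$.

Deleting a ghost of $W$, or any cell if there is no ghost, leaves a closed set. Hence $\chi(W)<\beta w+\ell<2\beta w$. If $W$ were not thin, closing $W'$ would give a closed $W''\subset W$ with $\chi(W'')\ge2\beta|W''|$. Minimality would give $W''=W$, a contradiction. So $W$ is thin.

Its pattern consists of a spanning tree and $\chi+1$ further edges. Since $\beta w<\chi\le\ell w$, there are at most $K^w\binom{\ell w^2}{\chi+1}\le K^ww^\chi$ patterns, including the choice of which cells are particles. At least $n/\ell$ cells are particles, which has probability at most $K^wq^n$. By \eqref{eq:thin}, the expected number of such sets is at most
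\[
\sum_{1\le w\le(\ell+1)\eta k}\big(K(w/k)^\beta\big)^w .
\]
This is $o(1)$ if $\eta$ is small.
\end{proof}

\subsection{Local Structure of Reduced Systems}

\begin{definition}
The \emph{ghost tree} $T_\kappa$ starts with a root particle $o$, uniform in $\Omega$, which creates the $\ell$ chords through it. Every chord $\xi+tv_i$ that is created receives new ghosts from an independent Poisson process of intensity
\[
(\kappa/|\Omega|)^{\ell-1}\prod_{j\ne i}L_j(\xi+tv_i)\,dt .
\]
A new ghost creates its $\ell-1$ other chords. Each of these also receives one uniformly placed particle, which creates its own $\ell-1$ other chords. Particles and ghosts are marked by their positions, and chords, which we again call rays, by their directions.
\end{definition}

In the reduced system we mark each cell $c$ by its type and by $c/d$. The \emph{degree} of a particle is the number of cells of $C_b$ on its rays.

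\begin{lemma}\label{lem:local}
The empirical distribution of the marked reduced system, rooted at a uniformly chosen particle, converges in probability to the law of $T_\kappa$ in the local weak topology. The mean degree converges in probability to the expected degree of $o$.
\end{lemma}
\begin{proof}
Fix a finite tree $F$ that can arise by revealing, for finitely many generations of particles, the ghosts on their rays and the particles on the rays of those ghosts. Call the rays whose ghosts have all been revealed \emph{inner}. Place the cells of $F$ in $C$ one at a time. By avoiding $O(1)$ positions at each step, we ensure that all cells and rays are distinct, that there are no additional incidences, and that three rays meet only in cells of $F$. Call these placements generic. The others make up a fraction $O(1/d)$.

Condition on the particles of a generic placement being present. With probability $1-O(q)$, the rays of $F$ carry no other particle, and no further intersection of two of them lies in $C_b$. Each remaining cell on an inner ray belongs to $C_b$ if and only if $\ell-1$ rays outside $F$ are lit. Let $Y$ be the number of these cells in $C_b$, and expand its $t$-th factorial moment over $t$-tuples of cells. A cluster of two or more cells linked by common rays outside $F$ has $O(d)$ positions and needs at least $2\ell-3\ge\ell$ rays. By Lemma \ref{lem:lit}(a) it contributes a factor $O(q)$, while a single cell contributes $O(1)$. Among the tuples without links, only $O(d^{t-1})$ need $\ell$ concurrent rays. Lemma \ref{lem:lit}(b) applies to the rest. So the factorial moment is $\mu^t+o(1)$, where $\mu$ is the total Poisson intensity of the inner rays. Hence $\Pr(Y=0)=e^{-\mu}+o(1)$, uniformly in the placement.

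Each ghost, together with its $\ell-1$ new particles, has $\ell$ position parameters and carries the weight $d^\ell p^{\ell-1}\to(\kappa/|\Omega|)^{\ell-1}$. Summing over placements therefore gives a Riemann sum for the law of the revealed part of $T_\kappa$. The same computation for two trees placed together gives the product law. This law has total mass one, so overlapping neighborhoods are negligible, and Chebyshev's inequality gives convergence in probability. Finally, the degree has bounded second moment by Lemma \ref{lem:lit}(a), which gives the last claim.
\end{proof}

\subsection{Critical Sparsity Values and Stable Recovery}

\begin{theorem}\label{thm:2D}
Let $D=2$ and $\kappa<\kappa_-$. Then w.h.p.\ $\{x\ge0\colon\tilde Ax=\tilde Ax^*\}=\{x^*\}$ for all weightings $\tilde A$.
\end{theorem}
\begin{proof}
Every ray of a stopping set $W$ contains at least two of its cells, so $\chi(W)\ge(\ell/2-1)|W|\ge|W|/2$. By Propositions \ref{prop:small} and \ref{prop:exp}, w.h.p.\ there is no stopping set.
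\end{proof}

\begin{definition}
A \emph{null weight} on $T_\kappa$ assigns to each ghost $g$ a number $y_g\ge0$, by one measurable function of the marked tree rerooted at $g$. We require that almost surely, for every particle $c$, the $\ell$ sums $\sum_{g\in r_i(c)}y_g$ have a common value $\lambda_c$, and that $0<\EE[\lambda_o]<\infty$. We set
\[
\kappa_*=\inf\{\kappa\colon T_\kappa\text{ has a null weight}\}.
\]
\end{definition}

\begin{theorem}\label{thm:sharp}
For every planar geometry, $\kappa_-\le\kappa_*\le\kappa_+$, and the following hold.
\begin{enumerate}[(a)]
\item If $\kappa<\kappa_*$, there is a constant $K$ such that w.h.p.\ $\Gamma\le K$. In particular, $x^*$ is w.h.p.\ the unique solution of \eqref{eq:sys}.
\item If $\kappa>\kappa_*$, then $\Gamma\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Weak convergence is metrizable. So there are events $\mathcal G_d$ of probability $1-o(1)$ such that the conclusions of Proposition \ref{prop:exp} and Lemma \ref{lem:local}, and $|S|/k\to1$, hold along every sequence of outcomes in $\mathcal G_d$. Along such a sequence the degrees are uniformly integrable. This has two consequences. First, the particles that share a ray have total degree $o(k)$. Second, let $W^+$ be the set of cells of $C_b$ on rays of $W\subset C_b$. Then there is a function $\psi$ with $\psi(s)\to0$ as $s\to0$ such that, for large $d$,
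\begin{equation}\label{eq:nbhd}
|W|\le sk\quad\Longrightarrow\quad|W^+|\le\psi(s)k .
\end{equation}

(a) Suppose that no constant bounds $\Gamma$ on $\mathcal G_d$ for all large $d$. We construct a null weight on $T_\kappa$. Along some sequence of outcomes there are vectors $z$, nonnegative off $S$, with $\|z\|_1=(1+o(1))k$ and $\|Az\|_1=o(k)$. Each cell outside $C_b$ lies on a ray on which $z\ge0$. These cells therefore carry mass at most $\|Az\|_1$, and we may assume that $z$ is supported on $C_b$.

We first show that $z$ does not concentrate on few cells. Let $W$ consist of the $\lfloor sk\rfloor$ cells of $C_b$ with largest $|z_c|$, and let $\Phi(s)=\limsup\|z_W\|_1/k$. Let $s<\eta$. List $W$ as $c_1,c_2,\dots$ by decreasing $|z_c|$, and let $j_t$ count the rays of $c_t$ that contain an earlier cell. Proposition \ref{prop:exp} gives $j_1+\dots+j_t\le5t/4$. The triangle inequality on each ray, followed by summation by parts, yields
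\[
\|Az_W\|_1\ge\sum_t(\ell-2j_t)|z_{c_t}|\ge(\ell-\tfrac52)\|z_W\|_1\ge\tfrac12\|z_W\|_1 .
\]
On the other hand, $\|Az_W\|_1\le\|Az\|_1+\ell\|z_{W^+\setminus W}\|_1$. By \eqref{eq:nbhd}, $\Phi(\psi(s))\ge(1+\frac1{2\ell})\Phi(s)$. Letting $s\to0$ shows that $\Phi(0+)=0$. Thus the entries of $z$ are uniformly integrable.

Regard $z$ as an additional mark. By \eqref{eq:nbhd} these marks are tight on neighborhoods of any fixed radius, so a subsequence has a local weak limit $(T_\kappa,z)$. In the limit, $z\ge0$ on ghosts and $z$ sums to zero on each ray. In the finite system $\sum_cz_c=o(k)$, so the particles carry at least half of the mass, up to $o(k)$. By uniform integrability, $1/2\le\EE[-z_o]\le1$.

It remains to make the marks a function of the tree. The formula
\[
\int f\,d\nu=\EE\Big[\sum_{g\in r_i(o)}f(T_\kappa,z,g)\Big]
\]
defines a finite measure $\nu$ on marked trees rooted at a ghost. It does not depend on $i$, because in the finite system the corresponding sum over particles counts every ghost once, up to an error $o(k)$. Let $y_g$ be the conditional expectation of $z_g$ under $\nu$, given the tree rooted at $g$ without the marks $z$. The particle on the $i$-th ray of $g$ is determined by this rooted tree. Testing against bounded functions of the tree rooted at that particle gives
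\[
\sum_{g\in r_i(o)}y_g=\EE\Big[\sum_{g\in r_i(o)}z_g\;\Big|\;T_\kappa\Big]=\EE[-z_o\mid T_\kappa],\qquad i=1,\dots,\ell .
\]
So the sums agree at the root. A local weak limit is unimodular, hence they almost surely agree at every particle \cite[Lemma 2.3]{AL}. Thus $y$ is a null weight, and $\kappa\ge\kappa_*$.

(b) By monotonicity of $\Gamma$, it suffices to treat a value of $\kappa$ for which $T_\kappa$ has a null weight $y$. Given $\veps>0$, choose a bounded continuous rule $y'\ge0$, depending on a neighborhood of bounded radius, with $\EE\big[\sum_i\sum_{g\in r_i(o)}|y_g-y'_g|\big]\le\veps$. Apply it to the reduced system, with value zero where the neighborhood is not of the tree form. Put $z_g=y'_g$ on ghosts, $z_c=-\sum_{g\in r_1(c)}y'_g$ on particles, and $z=0$ elsewhere. Along every sequence of outcomes in $\mathcal G_d$,
\[
\limsup\|Az\|_1/k\le\ell\veps,\qquad\liminf\|z\|_1/k\ge\EE[\lambda_o]-\veps .
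\]
As $\veps$ is arbitrary, \eqref{eq:Gamma} gives (b).

Part (a) and Theorem \ref{thm:fail} give $\kappa_*\le\kappa_+$. Finally, let $y$ be a null weight. If $\lambda_o>0$, following ghosts of positive weight produces, for every $h$, an $h$-witness for $r_1(o)$ that does not use $o$. By Lemma \ref{lem:local}, $\Pr(\lambda_o>0)\le\limsup_d\max_r\sigma_h(r)$. For $\kappa<\kappa_-$ the right side tends to zero as $h\to\infty$, by Lemma \ref{lem:tail}. Hence $\kappa_*\ge\kappa_-$.
\end{proof}

\begin{remark}
Let $b=Ax^*+e$, and let $\hat x$ solve the linear program $\min_{x\ge0}\|Ax-b\|_1$. Then $\|\hat x-x^*\|_1\le2\Gamma\|e\|_1$. Conversely, above $\kappa_*$ no method has a bounded ratio of error to noise both at $x^*$ and at all competing nonnegative images.
\end{remark}

\section{4 Cameras in 3D}

\subsection{Imaging Geometry}
Let $D=3$ and $\ell=4$, and assume that any three directions are linearly independent. This includes the cube with directions $(\mp1,0,1)$ and $(0,\mp1,1)$ of \cite[Sec.~4]{PSS}. Here $d=q^{-3}$ and $k\asymp d^{5/3}$. In place of Proposition \ref{prop:exp} we use a dimension count.

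\begin{lemma}\label{lem:dim}
Let $W$ be a stopping set with $n$ rays. Let $V$ be the space of maps $\xi\colon W\to\R^3$ such that $\xi(c)-\xi(c')\in\R v_i$ whenever $r_i(c)=r_i(c')$. Then $\dim V\le13n/40<n/3$.
\end{lemma}
\begin{proof}
Let $W$ have $n_i$ rays of direction $i$, numbered so that $n_1\le\dots\le n_4$. Let $\pi_{ij}$ be a nonzero linear form vanishing on $v_i$ and $v_j$. An \emph{$ij$-class} is a component of $W$ with respect to rays of directions $i$ and $j$ only. For $\xi\in V$, the function $\pi_{ij}\circ\xi$ has a single value on each $ij$-class. Every ray contains two cells of $W$, so each $ij$-class contains at least two rays of either direction.

There are thus at most $3n_1/2$ classes of types $12$, $13$ and $14$. A ray of direction $1$ lies in one class of each type. The values on any two of these determine the third, because $\pi_{12},\pi_{13},\pi_{14}$ are pairwise independent forms on $\R^3/\R v_1$. For the same reason, two different rays of direction $1$ share at most one class. So the value on each class is determined by either of two disjoint pairs of other classes.

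Order these classes at random. A class comes after both members of at least one of its two pairs with probability $\frac13+\frac13-\frac15=\frac7{15}$. Hence some set of at most $\frac8{15}\cdot\frac32n_1$ values determines all the others, and with them $\xi$ modulo $v_1$. Since $\pi_{23}(v_1)\ne0$, the values on the at most $n_2/2$ classes of type $23$ then determine $\xi$. Therefore
\[
\dim V\le\tfrac45n_1+\tfrac12n_2\le\tfrac{13}{20}(n_1+n_2)\le\tfrac{13}{40}n .\qedhere
\]
\end{proof}

\subsection{Recovery}

\begin{theorem}\label{thm:3D}
In this geometry, if $\kappa<\kappa_-$, then w.h.p.\ $\{x\ge0\colon\tilde Ax=\tilde Ax^*\}=\{x^*\}$ for all weightings $\tilde A$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:small}, it suffices to exclude stopping sets with at most $\sqrt{\log d}$ cells. They have $d^{o(1)}$ possible patterns, and each pattern has at most $(Kd)^{\dim V}$ placements. By Lemmas \ref{lem:lit}(a) and \ref{lem:dim}, the expected number of placements of one pattern in $C_b$ is at most $d^{o(1)}q^{\,n-3\dim V}\le d^{o(1)}q$. The sum over all patterns tends to zero.
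\end{proof}

\section{Numerical Values and Discussion}\label{sec:num}

Let $\bar g$ be the mean of $g_i$ over $\Omega$, which does not depend on $i$. At the scale \eqref{eq:scale}, the reduced system has on average $N_R=(\ell+o(1))k$ rows and $N_C=(1+\bar g\kappa^{\ell-1}+o(1))k$ columns. Put $\delta=(\sqrt5-1)/2$. The guarantee of \cite{PSS} for $A$ is $\tilde k_\delta=N_C/(1+\delta)$, evaluated where $N_R=\delta\ell N_C$. Their guarantee $k_{crit}$ for a perturbed matrix solves $N_R=N_C$. These correspond to $\bar g\kappa^{\ell-1}=\delta$ and $\bar g\kappa^{\ell-1}=\ell-1$. The table compares the resulting values of $\kappa$ with ours.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
geometry & order of $k$ & $\bar g$ & $\tilde k_\delta$ & $k_{crit}$ & $\kappa_-$ (all weightings)\\
\hline
hexagon, 3 cameras & $d^{1/2}$ & $113/135$ & $0.859$ & $1.546$ & $>2$\\
cube, 4 cameras & $d^{5/3}$ & $481/2520$ & $1.479$ & $2.505$ & $>2.51$\\
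\hline
\end{tabular}
\end{center}

The minimum in \eqref{eq:kminus} is attained at the positive root of $e^t=1+(\ell-1)^2t$. This gives $\tau_3=3.508\ldots$ and $\tau_4=4.61\ldots$. It remains to bound $\hat g$.

\subsection{2D: Hexagon and 3 Cameras}
Here $\Omega=\{|\xi_1|,|\xi_2|,|\xi_1+\xi_2|\le\frac12\}$. Index the chords of the three directions by $2\xi_1$, $2\xi_2$ and $-2\xi_1-2\xi_2$. On the chord with index $a$, integration in \eqref{eq:g} gives
\[
g_i=\tfrac29J(|a|),\qquad J(a)=\tfrac{14}3-a-2a^2+\tfrac12a^3 .
\]
By symmetry let $a\ge0$. Along this chord, each of the other two indices is uniform on $[-1,1-a]$. We have $\int_0^1(J-3.92)=-0.295$. Since $J(t)\le\frac{14}3-t$, we also have $\int_0^{1-a}(J-3.92)\le\frac12(\frac{14}3-3.92)^2<0.28$. Hence $\hat g\le\frac29\cdot3.92$ and $\kappa_->2$.

So $2\sqrt d$ particles are w.h.p.\ recovered uniquely, with or without perturbation. For the unperturbed matrix the recovery is also stable, by Theorem \ref{thm:sharp}.

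\subsection{3D: Cube and 4 Cameras}
Use centered coordinates $x,y,z\in[-\frac12,\frac12]$. Then $L_{1,2}=1-|x\pm z|$ and $L_{3,4}=1-|y\pm z|$, and $L_3L_4\le(1-|z|)^2-y^2$. Consider the chord of direction $1$ with $x+z=s\ge0$ and fixed $y$. With $f=\max(s-\frac12,0)\le s^2/2$,
\[
\int_{s-1/2}^{1/2}(1-|s-2z|)(1-|z|)^2dz=\tfrac{17}{48}-\tfrac12s^2-\tfrac3{16}s^4+f^2+\tfrac23f^3 .
\]
Since $f^2+\frac23f^3\le\frac13s^4$, it follows that
\[
g_1\le H(s,y):=\tfrac{17}{48}-\tfrac12s^2+\tfrac7{48}s^4-\tfrac12(1-s^2)y^2 .
\]
By symmetry, $g_2\le H(x-z,0)$ and
\[
g_3+g_4\le H(y+z,x)+H(y-z,x)\le\tfrac{17}{24}-x^2-z^2+x^2z^2+\tfrac7{24}z^4 .
\]
On the chord, $x-z$ is uniform on $[s-1,1-s]$. So the mean of $g_2+g_3+g_4$ is at most $\frac{17}{16}-E(s)$, where
\[
E(s)=\tfrac12s^2+\tfrac13(1-s)^2-\tfrac1{12}s^4-\tfrac1{21}(1-s)^4 .
\]
We have $E(0.4)>0.1916$, $|E'(0.4)|<0.02$ and $E''\ge\frac23$ on $[0,1]$, so $E>0.19$. The four directions are equivalent under symmetries of the cube. Hence $\hat g<0.291$ and $\kappa_->2.51$.

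\section{Conclusion}
For planar set-ups and for four cameras in 3D, the number of random particles that nonnegativity alone can determine has order exactly $d^{D-\ell/(\ell-1)}$. Perturbing the projection matrix gains at most a constant factor, and the unperturbed matrix already exceeds the levels previously guaranteed only after perturbation. In the plane, stable recovery has a sharp threshold $\kappa_*$ that is determined by the ghost tree. It remains open to evaluate $\kappa_*$, to extend the sharp threshold to 3D, and to decide whether exact uniqueness can persist beyond $\kappa_*$.

\end{document}
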